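\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\Loss}{\mathcal L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diff}{\mathop{}\!\mathrm d}

\title{A short proof of global convergence of Gauss-Newton\\
for over-parameterized models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits a theorem of Arbel, Menegaux and Wolinski: the
continuous-time Gauss-Newton (GN) dynamics of an over-parameterized one-hidden
layer network exists at all times and converges at a linear rate if the initial
linear layer is nearly optimal. We give a self-contained proof of about one page.
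We first absorb the damping into a metric on the outputs of the network, whose
eigenvalue bounds do not involve the Jacobian. We then read both the convergence
rate and the length of the trajectory from a single energy identity. The argument
gives the full theorem, with a rate at least as fast and a threshold on the
initial gradient that is larger by a factor of at least the sample size.
\end{abstract}

\section{Introduction}

In continuous time, Gauss-Newton (GN) can train an over-parameterized network at
a rate that is unaffected by the conditioning of the \emph{Neural Tangent Kernel}
(NTK). The price is a vector field that may diverge where the NTK loses rank, so
that the dynamics can cease to exist in finite time. Any convergence proof has to
exclude such a \emph{blow-up}.

Arbel, Menegaux and Wolinski \cite[Proposition 3]{AMW} exclude it when the hidden
features have an invertible Gram matrix and the linear layer nearly fits the
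data. Their theorem allows any smooth strongly convex objective, a
parameter-dependent curvature matrix and an adaptive damping. Its proof rests on
six propositions and five lemmas. It differentiates the pseudo-inverse of the
Jacobian in time, derives a cubic differential inequality for its Frobenius norm,
solves a comparison equation, and integrates the solution to locate the
parameters. A more direct analysis of a related dynamics was later given by Cayci
\cite{Cayci}. It still treats the decay of the objective and the speed of the
parameters by two separate spectral computations.

\paragraph{Contributions.}
We show that none of these computations is needed once the damping is moved from
the parameters to the outputs.
\begin{enumerate}[leftmargin=*]
\item Proposition~\ref{prop:energy} bounds the objective and the length of the
path followed by the outputs, along any solution. Both bounds come from the same
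identity, and neither involves the conditioning of the NTK.
\item Proposition~\ref{prop:main} deduces the theorem of \cite{AMW}, with its
constants: the trajectory is too short to reach a singular NTK. Apart from
calculus and linear algebra, the only tool is the Cauchy-Lipschitz theorem.
\end{enumerate}
The same argument gives a threshold that cannot be improved by a constant factor
larger than $4$, and it handles a difficulty specific to infinite width. These
two complements (Appendix~\ref{app:additional}) play no role in the main proof.

\section{Related work}

\paragraph{Gauss-Newton for over-parameterized models.}
Discrete-time guarantees near a random initialization were obtained in
\cite{ZMG,Cai}. Without damping and with identity curvature matrix, the outputs
follow a Euclidean gradient flow as long as the Jacobian is surjective. This
point of view underlies \cite{ZMG} and is explicit in \cite[Theorem 2.1]{Chen},
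where surjectivity along the trajectory is assumed. We borrow it, and extend it
to the damped dynamics by rearranging the matrix inversion identity that
\cite{AMW} uses in another form. Recent work addresses other regimes, such as
injective Jacobians \cite{ZWY} or Newton's method in the wide limit \cite{RSS}.

The simplest earlier argument for a damped dynamics that we know of is
\cite[Section 3]{Cayci}, written for a curvature matrix proportional to the
identity. It works until the exit from a ball on which the NTK is invertible. It
expands and diagonalizes one matrix to bound the dissipation. It then expands and
diagonalizes a second matrix, involving the squared inverse of the
preconditioner, to bound the speed by the gradient. Finally, it transfers the
decay of the objective to the outputs and then to the gradient, and integrates in
time. Adaptive damping has a separate proof. We keep the ball and replace the
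other steps by one energy identity, valid for a general curvature matrix.

\paragraph{Length of gradient trajectories.}
Deriving a linear rate from a gradient inequality is due to Polyak
\cite{Polyak}, and bounding a length by differentiating a power of the objective
is due to {\L}ojasiewicz \cite{Loj}; see also \cite{GBR,DMP}. Trapping a short
trajectory in a ball where the Jacobian is non-degenerate is standard, both for
continuous Newton methods \cite{Ramm} and for over-parameterized models
\cite{OS,COB}. We claim none of these tools. The simplification comes from
applying the first two to the outputs, in a metric that contains the damping.

\section{Setup and preliminaries}

\subsection{Networks, objective and over-parameterization}

We use the setting of \cite{AMW}. Given inputs $x_1,\dots,x_N\in\R^d$, a twice
continuously differentiable activation $\gamma$ and a probability measure $\nu$,
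the vector of outputs $f_w\in\R^N$ has entries
\[
f_w(x_n)=\int v(c)\,\gamma(u(c)^\top x_n)\diff\nu(c),\qquad
w=(v,u)\in\W:=L_2(\nu)\times L_2(\nu,\R^d).
\]
The uniform measure on $\{1,\dots,M\}$ gives a network of width $M$, and a
general $\nu$ gives the mean-field limit. The objective $\Loss:\R^N\to\R$ is
$L$-smooth and $\mu$-strongly convex, with minimum $\Loss(f^\star)=0$. Thus
$\mu\le L$, and minimizing over $h$ both sides of
$\Loss(f+h)\ge\Loss(f)+\nabla\Loss(f)^\top h+\frac\mu2\norm h^2$ gives
\begin{equation}\label{eq:PL}
\norm{\nabla\Loss(f)}^2\ge2\mu\Loss(f).
\end{equation}

\paragraph{Jacobian.}
Let $J_w:\W\to\R^N$ be the differential of $w\mapsto f_w$. Its adjoint is
\begin{equation}\label{eq:adjoint}
J_w^\top z=\sum_{n=1}^N z_n
\big(\gamma(u^\top x_n),\ v\,\gamma'(u^\top x_n)\,x_n\big).
\end{equation}
The NTK matrix is $A_w:=J_wJ_w^\top$. Its smallest eigenvalue is $\sigma^2(w)$,
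where $\sigma(w):=\min_{\norm z=1}\norm{J_w^\top z}$. For an initial parameter
$w_0=(v_0,u_0)$ and the open ball $\B(w_0,R)$, set
\[
C_R:=\sup_{w\in\B(w_0,R)}\norm{\partial_wJ_w}_{op},
\]
with $C_R=+\infty$ if this derivative fails to exist. We use the conventions
$1/0=+\infty$ and $1/\infty=0$.

\paragraph{Over-parameterization.}
Define the Gram matrix
$G(u)_{n,n'}:=\int\gamma(u^\top x_n)\gamma(u^\top x_{n'})\diff\nu$.
\begin{itemize}
\item[(\textbf A)] The smallest eigenvalue $\sigma_0^2$ of $G(u_0)$ is positive.
\end{itemize}
The inner product of $\W$ is that of $L_2(\nu)$, also at finite width. This is
the normalization for which $\partial_vf_w\,\partial_vf_w^\top=G(u)$, as in
\cite[Appendix B.1]{AMW}. Hence $A_w\succeq G(u)$ and $\sigma(w_0)\ge\sigma_0$.

\subsection{Damped Gauss-Newton dynamics}

The method is specified by a damping strength $\alpha\ge0$ and a symmetric
$N\times N$ curvature matrix $H_w$.
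\begin{itemize}
\item[(\textbf B)] The map $w\mapsto H_w$ is of class $C^1$, and
$\mu_HI\preceq H_w\preceq L_HI$ with $\mu_H>0$.
\end{itemize}
On the set where $\sigma(w)>0$, the dynamics is
\begin{equation}\label{eq:flow}
\dot w_t=-\Phi(w_t),\qquad\text{where}\quad
\big(J_w^\top H_wJ_w+\alpha\sigma^2(w)I\big)\Phi(w)=J_w^\top\nabla\Loss(f_w).
\end{equation}
If $\alpha=0$, the linear system may have several solutions, and $\Phi(w)$ is the
one orthogonal to $\ker J_w$. This agrees with the formula for $\Phi$ in
\cite[Appendix B.2]{AMW}. We will use the constants
\[
\kappa:=\frac{L_H+\alpha}{\mu_H},\qquad
\lambda:=\frac{2\mu}{L_H+\alpha},\qquad
\mu_{GN}:=\frac{2\mu}{L_H(1+\alpha/\mu_H)}.
\]
The last one is the rate of \cite{AMW}. Since $\mu_H\le L_H$, we have
$\kappa\ge1$ and $\lambda\ge\mu_{GN}$.

\section{Convergence analysis}

\subsection{Rate and length along any solution}

We begin with two estimates that hold for as long as the dynamics is defined,
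whatever its starting point.

\begin{prop}\label{prop:energy}
Under \textup{(\textbf B)}, any solution of \eqref{eq:flow} on an interval
$[0,\tau)$ satisfies
\begin{gather}
\Loss(f_{w_t})\le\Loss(f_{w_0})e^{-\lambda t}
\le\Loss(f_{w_0})e^{-\mu_{GN}t},\label{eq:rate}\\
\int_0^\tau\sigma(w_t)\norm{\dot w_t}\diff t
\le\int_0^\tau\norm{\partial_tf_{w_t}}\diff t
\le\frac{\sqrt\kappa}{\mu}\norm{\nabla\Loss(f_{w_0})}.\label{eq:length}
\end{gather}
\end{prop}

The proof is in Appendix~\ref{app:energy}. Its starting point is that damped GN
with curvature matrix $H_w$ is undamped GN with curvature matrix
$K_w:=H_w+\alpha\sigma^2(w)A_w^{-1}$. The eigenvalues of $K_w$ stay in
$[\mu_H,L_H+\alpha]$ however ill-conditioned $A_w$ becomes. The outputs move by
steepest descent in the metric $K_w$, so the dissipation controls both their
squared speed and the squared gradient.

\subsection{Global convergence from a nearly optimal linear layer}

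By \eqref{eq:length}, a small initial gradient prevents the parameters from
crossing a ball on which $\sigma$ is bounded below. This gives the main result,
proved in Appendix~\ref{app:main}.

\begin{prop}\label{prop:main}
Assume \textup{(\textbf A)} and \textup{(\textbf B)}, and let $R>0$. Suppose that
\begin{equation}\label{eq:threshold}
\norm{\nabla\Loss(f_{w_0})}<\epsilon:=
\frac{\mu\mu_H\mu_{GN}}{8LN}\min(R,C_R^{-1})\min(\sigma_0,\sigma_0^2),
\end{equation}
or, more generally, that
\begin{equation}\label{eq:better}
\norm{\nabla\Loss(f_{w_0})}<\epsilon^\star:=\frac{\mu\sigma_0r}{2\sqrt\kappa},
\qquad r:=\min\Big(R,\frac{\sigma_0}{2C_R}\Big).
\end{equation}
Then \eqref{eq:flow} has a unique solution starting at $w_0$. It is defined for
all $t\ge0$, stays in $\B(w_0,r)\subseteq\B(w_0,R)$, and satisfies
\eqref{eq:rate}. Moreover, $w_t$ converges to a global minimizer of
$w\mapsto\Loss(f_w)$.
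\end{prop}

With condition \eqref{eq:threshold} and the rate $\mu_{GN}$, this contains
\cite[Proposition 3]{AMW}. The proof makes no distinction between finite and
infinite width.

\paragraph{Remark 1.}
The proof shows that $\epsilon^\star\ge N(L/\mu)\sqrt\kappa\,\epsilon$. The factor
$N$ is gained because no Frobenius norm appears. The constant $L$ disappears
because the gradient never has to be bounded from above along the trajectory.
Appendix~\ref{app:sharp} shows that the statement becomes false if
$\epsilon^\star$ is multiplied by any constant larger than $4$.

\paragraph{Remark 2.}
Both thresholds vanish when $C_R=+\infty$. This never happens at finite width.
It does happen whenever $\nu$ has no atoms, $\gamma$ is not affine and some input
is non-zero, so that \eqref{eq:threshold} cannot be met in that case.
Appendix~\ref{app:meanfield} proves this and gives a remedy: for a Lipschitz
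activation and bounded initial weights, $C_R$ can be replaced by a finite
constant that depends only on $\gamma$ and the inputs.

\section{Conclusion}

Once the damping is seen as part of the metric on the outputs, the global
convergence theorem of \cite{AMW} follows from an energy identity and the
triangle inequality. The NTK enters only through a lower bound on a fixed ball,
and its evolution never has to be computed. Like the original result, ours
concerns the training objective and needs a nearly optimal linear layer.
Excluding blow-up from small random initial weights, for which the experiments of
\cite{AMW} show feature learning, would require further ideas.

\begin{thebibliography}{99}

\bibitem{AMW} M. Arbel, R. Menegaux and P. Wolinski.
Rethinking Gauss-Newton for learning over-parameterized models.
\emph{NeurIPS}, 2023. arXiv:2302.02904.

\bibitem{Cai} T. Cai, R. Gao, J. Hou, S. Chen, D. Wang, D. He, Z. Zhang and
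L. Wang. Gram-Gauss-Newton method: learning overparameterized neural networks for
regression problems. arXiv:1905.11675, 2019.

\bibitem{Cayci} S. Cayci. A Riemannian optimization perspective of the
Gauss-Newton method for feedforward neural networks. arXiv:2412.14031, 2024.

\bibitem{Chen} T. Chen. Global $\mathcal L^2$ minimization at uniform exponential
rate via geometrically adapted gradient descent in deep learning.
arXiv:2311.15487, 2023.

\bibitem{COB} L. Chizat, E. Oyallon and F. Bach.
On lazy training in differentiable programming. \emph{NeurIPS}, 2019.

\bibitem{DMP} L. Dello Schiavo, J. Maas and F. Pedrotti. Local conditions for
global convergence of gradient flows and proximal point sequences in metric
spaces. arXiv:2304.05239, 2023.

\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas.
Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.

\bibitem{Loj} S. {\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles
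analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles},
CNRS, 1963.

\bibitem{OS} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear
learning: gradient descent takes the shortest path? \emph{ICML}, 2019.
arXiv:1812.10004.

\bibitem{Polyak} B. T. Polyak. Gradient methods for the minimisation of
functionals. \emph{USSR Computational Mathematics and Mathematical Physics} 3,
1963.

\bibitem{Ramm} A. G. Ramm. \emph{Dynamical Systems Method for Solving Operator
Equations}. Elsevier, 2007.

\bibitem{RSS} K. Riedl, K. Spiliopoulos and J. Sirignano. Convergence analysis of
Newton's method for neural networks in the overparameterized limit.
arXiv:2605.08352, 2026.

\bibitem{ZMG} G. Zhang, J. Martens and R. Grosse. Fast convergence of natural
gradient descent for overparameterized neural networks. \emph{NeurIPS}, 2019.
arXiv:1905.10961.

\bibitem{ZWY} S. Zheng, Y. Wang and H. Yang. Global convergence and error
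propagation in neural gradient flows: a Riemannian optimization framework.
arXiv:2605.27779, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\paragraph{Notations.}
We omit the dependence on $w$ and $t$ when it is clear, and write $f=f_w$,
$\ell=\Loss(f)$ and $g=\nabla\Loss(f)$.

\subsection{Rate and length: proof of Proposition~\ref{prop:energy}}
\label{app:energy}

\begin{proof}
\textbf{Absorbing the damping.}
Set $K:=H+\alpha\sigma^2A^{-1}$. Since $0\preceq\sigma^2A^{-1}\preceq I$, this
symmetric matrix has its eigenvalues in $[\mu_H,L_H+\alpha]$. As $JJ^\top=A$, we
have $(J^\top HJ+\alpha\sigma^2I)J^\top A^{-1}=J^\top K$. So the vector
$J^\top A^{-1}K^{-1}g$, which is orthogonal to $\ker J$, solves the linear system
in \eqref{eq:flow}. Therefore
\begin{equation}\label{eq:lift}
\Phi=J^\top A^{-1}K^{-1}g,\qquad
\dot f=J\dot w=-K^{-1}g,\qquad
\dot w=J^\top A^{-1}\dot f.
\end{equation}
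In particular $\norm{\dot w}^2=\dot f^\top A^{-1}\dot f\le\norm{\dot f}^2/\sigma^2$,
which gives the first inequality in \eqref{eq:length}.

\textbf{Energy identity.}
By \eqref{eq:lift},
\[
-\dot\ell=g^\top K^{-1}g=\dot f^\top K\dot f.
\]
The middle expression is at least $\lambda\ell$ by \eqref{eq:PL}, so
$e^{\lambda t}\ell_t$ is non-increasing and \eqref{eq:rate} holds. The last
expression is at least $\mu_H\norm{\dot f}^2$. The geometric mean of the two
bounds is $-\dot\ell\ge\sqrt{\lambda\mu_H\ell}\,\norm{\dot f}$. Divide by
$\sqrt\ell$ and integrate for as long as $\ell>0$; if $\ell$ reaches $0$, then
$\ell$ and $\dot f$ vanish from then on. Using $\lambda\mu_H=2\mu/\kappa$ and
\eqref{eq:PL}, we obtain
\[
\int_0^\tau\norm{\dot f}\diff t\le2\sqrt{\frac{\ell_0}{\lambda\mu_H}}
\le\frac{\sqrt\kappa}{\mu}\norm{g_0}.\qedhere
\]
\end{proof}

\subsection{Global convergence: proof of Proposition~\ref{prop:main}}
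\label{app:main}

\begin{proof}
\textbf{Comparing the thresholds.}
We have $\mu_H\mu_{GN}\le\mu_H\lambda=2\mu/\kappa$ and
$\min(R,C_R^{-1})\min(\sigma_0,\sigma_0^2)\le
\min(R\sigma_0,\sigma_0^2/C_R)\le2\sigma_0r$. Hence
$\epsilon\le\mu\epsilon^\star/(LN\sqrt\kappa)\le\epsilon^\star$. We may thus
assume \eqref{eq:better}, which forces $C_R<+\infty$.

\textbf{A ball without singularities.}
On $\B:=\B(w_0,r)$, the map $w\mapsto J_w$ is $C_R$-Lipschitz by the mean value
inequality. For $w\in\B$ and any unit vector $z$,
\[
\norm{J_w^\top z}\ge\norm{J_{w_0}^\top z}-C_Rr\ge\sigma_0/2,
\]
so $\sigma\ge\sigma_0/2$ on $\B$. The maps $J$, $H$, $g$ and $A$ are locally
Lipschitz on $\B$, and so is the smallest eigenvalue $\sigma^2$ of $A$. Hence so
is $\Phi=J^\top A^{-1}K^{-1}g$. The Cauchy-Lipschitz theorem gives a unique
maximal solution of \eqref{eq:flow} in $\B$, defined on some interval $[0,\tau)$.

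\textbf{Concluding.}
By \eqref{eq:length} and \eqref{eq:better},
\begin{equation}\label{eq:short}
\int_0^\tau\norm{\dot w_t}\diff t\le
\frac{2\sqrt\kappa}{\mu\sigma_0}\norm{g_0}<r.
\end{equation}
As $\W$ is complete, $w_t$ has a limit as $t\to\tau$, and this limit lies in the
open ball $\B$. If $\tau$ were finite, restarting from the limit would extend the
solution. So $\tau=+\infty$, the rate \eqref{eq:rate} holds at all times, and the
objective vanishes at the limit.
\end{proof}

\section{Additional results}\label{app:additional}

This appendix justifies Remarks 1 and 2. It is not used above.

\subsection{Tightness of the threshold}\label{app:sharp}

Take $N=M=d=1$, $x_1=1$, $H_w=1$, $\alpha=0$ and
$\Loss(f)=\frac12(f+\delta)^2$ with $\delta>0$. Let $\gamma(s)=s$ on $[-1,3]$,
$w_0=(1,1)$ and $R=2$. On $\B(w_0,R)$ we have $f_w=vu$ and $J_w=(u,v)$. Thus
$\mu=\kappa=\sigma_0=C_R=1$ and $\epsilon^\star=1/4$, while
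$\norm{g_0}=1+\delta$. The solution of \eqref{eq:flow} is
\[
v_t=u_t=\sqrt{(1+\delta)e^{-t}-\delta}.
\]
At time $\log(1+1/\delta)$ it reaches the origin, where $J_w=0$, and its speed
diverges. Blow-up therefore occurs for initial gradients arbitrarily close to
$4\epsilon^\star$.

\subsection{Infinitely wide networks}\label{app:meanfield}

Suppose that $\nu$ has no atoms, $\gamma$ is not affine and $x_n\neq0$ for some
$n$. Choose $a\in\R^d$ with $\eta:=|\gamma'(a^\top x_n)-\gamma'(0)|>0$, and fix
$V>0$. Let $w$ and $w'$ equal $(V,0)$ and $(V,a)$ on a set $E$, and $w_0$
elsewhere. Both lie in $\B(w_0,R)$ if $\nu(E)>0$ is small enough. By
\eqref{eq:adjoint},
\[
\norm{J_w-J_{w'}}_{op}\ge V\eta\norm{x_n}\sqrt{\nu(E)},\qquad
\norm{w-w'}=\norm a\sqrt{\nu(E)}.
\]
Since $V$ is arbitrary, $C_R=+\infty$.

The next result avoids $C_R$ by using only the first block of the Jacobian. Let
$X$ be the matrix with rows $x_n^\top$, and let
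$\W_\infty:=L_\infty(\nu,\R^{1+d})\subseteq\W$.

\begin{prop}\label{prop:meanfield}
Assume \textup{(\textbf A)} and \textup{(\textbf B)}, that $\gamma'$ is bounded,
and that $w_0\in\W_\infty$. Then Proposition~\ref{prop:main} holds with $C_R$
replaced by $C:=\norm{\gamma'}_\infty\norm X_{op}$, solutions being understood as
$C^1$ curves in $\W_\infty$.
\end{prop}

\begin{proof}
The thresholds compare as before, so assume \eqref{eq:better}. Since $\gamma'$ is
bounded and continuous, dominated convergence shows that $w\mapsto f_w$ is
differentiable on $\W$. For a unit vector $z$, the first component of
\eqref{eq:adjoint} has norm at least $\sigma_0$ at $w_0$. By the Cauchy-Schwarz
inequality, it changes by at most $C\norm{u-u_0}$ between $w_0$ and $w$. Hence
$\sigma\ge\sigma_0/2$ on $\B=\B(w_0,r)$.

The set $\B\cap\W_\infty$ is open in the Banach space $\W_\infty$. By
\eqref{eq:adjoint} and since $\gamma$ is $C^2$, each map $w\mapsto J_w^\top z$ is
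locally Lipschitz from $\W_\infty$ to itself. So $\Phi$ is a locally Lipschitz
vector field on $\B\cap\W_\infty$. Let $(w_t)_{t<\tau}$ be the maximal solution
in this set. It satisfies \eqref{eq:short} by Proposition~\ref{prop:energy}.

Formula \eqref{eq:adjoint} also gives
$\norm{J_w^\top z}_\infty\le b(1+\norm w_\infty)\norm z$, where $b$ depends only
on $\gamma$ and the inputs. By \eqref{eq:lift},
\[
\norm{\dot w_t}_\infty\le4b\,\sigma_0^{-2}(1+\norm{w_t}_\infty)\norm{\dot f_t}.
\]
The last factor is integrable on $[0,\tau)$ by \eqref{eq:length}. Gr\"onwall's
inequality then bounds $\norm{w_t}_\infty$, so the trajectory has finite length
in $\W_\infty$. It therefore converges in $\W_\infty$, and the limit lies in $\B$
by \eqref{eq:short}. As before, this forces $\tau=+\infty$, and \eqref{eq:rate}
gives the remaining claims.
\end{proof}

The threshold in Proposition~\ref{prop:meanfield} is positive and independent of
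$v_0$. For a bounded $u_0$ satisfying (\textbf A), it is met by every bounded
$v_0$ close enough in $L_2(\nu)$ to the interpolating layer
$\sum_n(G(u_0)^{-1}f^\star)_n\,\gamma(u_0^\top x_n)$.

\end{document}
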